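\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\gs}{\gamma^{\sharp}}
\newcommand{\ls}{\lambda^{\sharp}}
\newcommand{\Ts}{\Theta_1^{\sharp}}
\newcommand{\Vs}{\Theta_{1,1}^{\sharp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\begin{center}
{\bf\Large A short proof of van de Geer's theorems\\[2pt]
on the variance of the debiased Lasso}

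\vskip .1in
Claude. Autonomous unpublished manuscript
\end{center}

{\bf MSC 2010 subject classifications:} Primary 62J07; secondary 62E20.\\
{\bf Keywords and phrases:} asymptotic linearity, asymptotic variance, debiased Lasso, eligible pair, node-wise Lasso.

{\bf Abstract.} In high-dimensional regression with Gaussian design, a debiased Lasso can have an asymptotic variance below the classical value, which is a diagonal entry of the inverse of the design covariance matrix $\Sigma$. Van de Geer proved this both for known and for unknown $\Sigma$. We give a short, self-contained proof of the two theorems under their original conditions. The node-wise Lasso is handled by one inequality between two residual vectors, and the only exponential bound used is the tail of a normal variable. The proof also shows that for unknown $\Sigma$ the estimator is asymptotically linear without the extra sparsity previously assumed for this purpose. The matching lower bound follows by comparing two normal distributions.

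\section{Introduction}\label{intro.section}

Consider the regression model
$$Y=X\beta^0+\epsilon .$$
The $n$ rows of $X$ are independent copies of a row vector $\bx\sim{\cal N}(0,\Sigma)$ in $\R^p$, and $\epsilon\sim{\cal N}(0,I)$ is independent of $X$. The matrix $\Sigma$ has unit diagonal, its smallest eigenvalue $\Lambda_{\min}^2$ is bounded away from zero, and $\Theta:=\Sigma^{-1}$. The dimension $p$ tends to infinity with $n$, at any speed. The vector $\beta^0$ lies in a given set ${\cal B}\subset\R^p$, and we wish to estimate its first entry $\beta_1^0$.

In fixed dimension the optimal asymptotic variance is $\Theta_{1,1}$. It was discovered by \citet{vdG}, cited below as [vdG], that one can do better in high dimensions. If the first column of $\Theta$ has a suitable sparse substitute $\Ts$, then a debiased Lasso has asymptotic variance $\Vs$, and this can stay strictly below $\Theta_{1,1}$. The result has two forms: Theorem 2.1 of [vdG] for $\Sigma$ known and Theorem 4.1 of [vdG] for $\Sigma$ unknown. We prove both, and keep their numbers.\footnote{Numbers in [vdG] refer to the version of August 21, 2018.}

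The idea is to work with residuals in $\R^n$ rather than with coefficients in $\R^p$. Everything is expressed through one vector $Z$, proportional to $X\Ts$. Given $Z$, its inner products with the columns of $X$ and with $\epsilon$ are exactly normal. The former place $Z$ in a polytope, and this forces the residual of the node-wise Lasso to be close to $Z$. The latter gives the limit law of both estimators. The coefficients of the node-wise Lasso need not be bounded in any norm.

\subsection{The debiased Lasso and earlier work}

Given an initial estimator $\hat\beta$, usually the Lasso, and a direction $\tilde\Theta_1\in\R^p$, the debiased estimator is
\begin{equation}\label{debiased.equation}
\hat b_1:=\hat\beta_1+\tilde\Theta_1^TX^T(Y-X\hat\beta)/n .
\end{equation}
It originates in \citet{ZZ}, \citet{vdGBRD} and \citet{JM14}; for known $\Sigma$ see \citet{JM18}. Among later papers, \citet{BZ} discuss the result of [vdG] in terms of regularity. Their own debiasing targets the exact column of $\Theta$, as does that of \citet{VO}, who allow heavy tails. \citet{SS} obtain normality without sparsity of this column, but do not identify a limit of the variance. We know of no proof of the two theorems other than the original one.

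Our tools are known. That the Lasso residual is a projection on a polytope is Lasso duality (\citealp{OPT}; \citealp{TT}). Lemma \ref{residual.lemma} is a ``slow rate'' bound of a familiar kind, see \citet{KLT}, \citet{Cha} and \citet{DHL}; a version of the slow rate is also the starting point in [vdG]. Checking that a population direction satisfies an empirical $\ell_\infty$-constraint is a step in \citet{JM14}. \citet{HW} obtain asymptotic linearity of other estimators from convergence of the weights in empirical norm, and we do the same. Exchanging the two halves of a sample goes back at least to \citet{Sch}, and our remainder bound for known $\Sigma$ is that of [vdG], written as one second moment. The testing argument for the lower bound is due to \citet{Bah}. What we add is the observation that these few steps suffice.

\subsection{The asymptotic Cram\'er Rao lower bound}

Let $V\ge0$ be a bounded non-random sequence. We say that an estimator $T$ has asymptotic variance $V^2$ at a sequence $b\in\R^p$ if, under $\PP_b$, the law of $\sqrt n(T-b_1)$ tends to ${\cal N}(0,v^2)$ along each subsequence on which $V$ has a limit $v$. For $V$ bounded away from zero, this means that $\sqrt n(T-b_1)/V$ is asymptotically standard normal.

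\begin{proposition}\label{lower.proposition}
Let $h\in\R^p$ be a sequence with $|h_1|$ bounded away from zero and $h^T\Sigma h={\cal O}(1)$. If $T$ has asymptotic variance $V^2$ both at $\beta^0$ and at $\beta^0+h/\sqrt n$, then
$$V^2+o(1)\ge\frac{h_1^2}{h^T\Sigma h}.$$
\end{proposition}

We call $T$ regular at $\beta^0$ if it has one and the same asymptotic variance at $\beta^0$ and at all such points $\beta^0+h/\sqrt n$ that lie in ${\cal B}$.

\begin{remark}
Taking $h$ to be a near maximizer of the right hand side gives Proposition 1.1 of [vdG]. The asymptotic linearity and the Lindeberg condition assumed there are then used only to ensure that $T$ has an asymptotic variance at $\beta^0$. We need the proposition for efficiency, but not for the two theorems.
\end{remark}

\subsection{Notation}

All quantities may depend on $n$. The columns of $X$ are $X_1,\ldots,X_p$, and a subscript $-1$ removes the first column or entry. We write $\Sigma_{-1,-1}:=\EE\bx_{-1}^T\bx_{-1}$, and $\gamma^0:=\Sigma_{-1,-1}^{-1}\EE\bx_{-1}^T\bx_1$ for the coefficients of the regression of $\bx_1$ on $\bx_{-1}$. Further, $\hat\Sigma:=X^TX/n$, $\Phi$ is the standard normal distribution function, and
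$$\ip uv:=u^Tv/n,\qquad \|u\|_n^2:=\ip uu,\qquad u,v\in\R^n .$$
The statement ``$U=o_{\PP}(r_n)$ uniformly in $\beta^0\in{\cal B}$'' means that $\sup_{\beta^0\in{\cal B}}\PP_{\beta^0}(|U|>\eta r_n)\to0$ for each $\eta>0$.

\subsection{Organization of the paper}

Section \ref{known.section} treats known $\Sigma$, Section \ref{example.section} gives an example with a strict gain in variance, and Section \ref{unknown.section} treats unknown $\Sigma$. After the conclusion in Section \ref{conclusion.section}, all proofs are given in Section \ref{proofs.section}. Table \ref{comparison.table} compares their ingredients with the original ones.

\begin{table}[!htbp]
\centering\small
\begin{tabular}{p{2.7cm}|p{6.4cm}|p{4.5cm}}
 & in [vdG] & here\\
\hline
node-wise Lasso & Lemma 4.1: basic inequality, $\ell_1$-bounds for the coefficients and, for the population norm, a uniform lower bound on empirical quadratic forms & one inequality between two residuals (Lemma \ref{residual.lemma})\\
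\hline
choice of its tuning parameter & Lemmas 7.1--7.3: exponential moments of Gaussian products and chi-squared tails & the normal tail, given $Z$ (Lemma \ref{polytope.lemma})\\
\hline
linearity for unknown $\Sigma$ & Remark 4.4: an additional $\ell_1$-rate, obtained from additional sparsity & no additional condition\\
\hline
limit law & one argument for each theorem & one normal variable for both\\
\hline
lower bound & likelihood expansion, bivariate central limit theorem, two lemmas of \citet{JvdG} & distance between two normal distributions\\
\end{tabular}
\caption{The ingredients of the two proofs}\label{comparison.table}
\end{table}

\section{The case $\Sigma$ known}\label{known.section}

The sparse substitute is described by the following notion from [vdG].

\begin{definition}
A vector $\gs\in\R^{p-1}$ and a number $\ls>0$ form an eligible pair if
$$\|\Sigma_{-1,-1}(\gs-\gamma^0)\|_\infty\le\ls\qquad\text{and}\qquad\ls\|\gs\|_1\to0 .$$
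\end{definition}

We attach to the pair its population and sample residuals
$$\bz:=\bx_1-\bx_{-1}\gs,\qquad Z:=X_1-X_{-1}\gs,$$
and the two numbers
$$\tau^2:=\EE\bz^2,\qquad d:=\EE\bz\bx_1=1-\gamma^{0T}\Sigma_{-1,-1}\gs .$$
Since $\EE\bx_{-1}^T\bz=\Sigma_{-1,-1}(\gamma^0-\gs)$, the first condition of the definition reads
\begin{equation}\label{orthogonal.equation}
|\EE\bz\bx_j|\le\ls,\qquad j\ge2 .
\end{equation}
The direction of [vdG] is
$$\Ts:=\frac1d\begin{pmatrix}1\\-\gs\end{pmatrix},\qquad\text{so that}\qquad X\Ts=Z/d,\quad\Vs=1/d .$$
The next lemma shows in particular that it is well defined for large $n$.

\begin{lemma}\label{pair.lemma}
For an eligible pair, $d=\tau^2+o(1)$ and $\Lambda_{\min}^2\le1/\Theta_{1,1}\le\tau^2\le1+o(1)$. Hence $1-o(1)\le\Vs\le\Theta_{1,1}+o(1)$. Moreover $\|Z\|_n^2=d+o_{\PP}(1)$, and there is a standard normal variable $G$ such that
\begin{equation}\label{pivot.equation}
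\Theta_1^{\sharp T}X^T\epsilon/\sqrt n=\sqrt{\Vs}\;G+o_{\PP}(1).
\end{equation}
\end{lemma}

Let $n$ be even and divide the data into halves $(X_I,Y_I)$ and $(X_{II},Y_{II})$. Let $\hat\beta_I$ and $\hat\beta_{II}$ be arbitrary estimators of $\beta^0$ computed from the respective halves. Each is corrected using the other half:
\begin{align*}
\hat b_{I,1}^\sharp&:=\hat\beta_{II,1}+2\Theta_1^{\sharp T}X_I^T(Y_I-X_I\hat\beta_{II})/n,\\
\hat b_{II,1}^\sharp&:=\hat\beta_{I,1}+2\Theta_1^{\sharp T}X_{II}^T(Y_{II}-X_{II}\hat\beta_I)/n .
\end{align*}
Put $\hat b_1^\sharp:=(\hat b_{I,1}^\sharp+\hat b_{II,1}^\sharp)/2$.

\begin{theorem}\label{known.theorem}
Let $(\gs,\ls)$ be eligible. Assume that for $J\in\{I,II\}$, uniformly in $\beta^0\in{\cal B}$,
$$\|\Sigma^{1/2}(\hat\beta_J-\beta^0)\|_2=o_{\PP}(1),\qquad\sqrt n\,\ls\|\hat\beta_J-\beta^0\|_1=o_{\PP}(1).$$
Then
\begin{equation}\label{linear.equation}
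\hat b_1^\sharp-\beta_1^0=\Theta_1^{\sharp T}X^T\epsilon/n+o_{\PP}(1/\sqrt n)
\end{equation}
uniformly in $\beta^0\in{\cal B}$, and for all $t\in\R$\footnote{The corresponding display in [vdG] divides by $\Vs$. Its square root is meant, as the proof there shows.}
$$\sup_{\beta^0\in{\cal B}}\biggl|\PP_{\beta^0}\biggl(\frac{\sqrt n(\hat b_1^\sharp-\beta_1^0)}{(\Vs)^{1/2}}\le t\biggr)-\Phi(t)\biggr|\to0 .$$
\end{theorem}

\begin{corollary}\label{efficient.corollary}
Under these conditions $\hat b_1^\sharp$ is regular at each $\beta^0\in{\cal B}$, with asymptotic variance $\Vs$. Suppose that ${\cal B}$ also contains $\beta^0+h/\sqrt n$, where $h=c\,(1,-\gamma^{\sharp T})^T$ for a fixed $c\ne0$. As $h_1^2/h^T\Sigma h=1/\tau^2=\Vs+o(1)$, Proposition \ref{lower.proposition} shows that $\hat b_1^\sharp$ is efficient among the estimators that are regular at $\beta^0$.
\end{corollary}

\section{An eligible pair}\label{example.section}

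Section 3 of [vdG] constructs many eligible pairs. The following special case is enough to exhibit the gain in variance.

\begin{example}\label{dense.example}
Let $p>n$ and fix $0<\rho<1$. Take $\Sigma_{-1,-1}=I$ and $\Sigma_{1,j}=\rho/\sqrt{p-1}$ for $j\ge2$. Then $\Lambda_{\min}^2=1-\rho$, and all entries of $\gamma^0$ equal $\rho/\sqrt{p-1}$. So $\gs=0$ and $\ls=\rho/\sqrt{p-1}\le1/\sqrt n$ form an eligible pair, and
$$\Vs=1<\frac1{1-\rho^2}=\Theta_{1,1}.$$
Let ${\cal B}$ consist of the vectors with at most $s=o(\sqrt n/\log p)$ non-zero entries. The Lasso, with tuning parameter a large enough constant times $\sqrt{\log p/n}$, satisfies uniformly on ${\cal B}$
$$\|\Sigma^{1/2}(\hat\beta-\beta^0)\|_2^2={\cal O}_{\PP}(s\log p/n),\qquad\|\hat\beta-\beta^0\|_1={\cal O}_{\PP}(s\sqrt{\log p/n})$$
(\citealp{BRT}; \citealp{RWY}). It can therefore serve as initial estimator in Theorem \ref{known.theorem} and in Theorem \ref{unknown.theorem} below. The variance $1$ is efficient whenever $\beta_{-1}^0$ has fewer than $s$ non-zero entries.
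\end{example}

\section{The case $\Sigma$ unknown}\label{unknown.section}

The direction is now computed from $X$ by the node-wise Lasso with tuning parameter $\lambda>0$ (written $\lambda^{\rm Lasso}$ in [vdG]):
$$\hat\gamma\in\arg\min_{c\in\R^{p-1}}\Bigl\{\|X_1-X_{-1}c\|_n^2+2\lambda\|c\|_1\Bigr\}.$$
Define
$$R:=X_1-X_{-1}\hat\gamma,\qquad\hat d:=\|R\|_n^2+\lambda\|\hat\gamma\|_1,\qquad\hat\Theta_1:=\frac1{\hat d}\begin{pmatrix}1\\-\hat\gamma\end{pmatrix}.$$
Thus $X\hat\Theta_1=R/\hat d$, and our task is to compare this vector with $Z/d$. We use the polytope
$$K:=\Bigl\{v\in\R^n:\ \max_{j\ge2}|\ip v{X_j}|\le\lambda\Bigr\}.$$
The residual $R$ is the point of $K$ nearest to $X_1$. The first lemma, which is deterministic, expresses that the angle at $R$ between $X_1$ and a point $Z\in K$ is not acute. The second says when $Z$ is such a point.

\begin{lemma}\label{residual.lemma}
We have $R\in K$ and $\hat d=\ip R{X_1}$. If also $Z\in K$, then
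$$\|R-Z\|_n^2\le2\lambda\|\gs\|_1 .$$
\end{lemma}

\begin{lemma}\label{polytope.lemma}
Let $(\gs,\ls)$ be eligible and suppose that for a fixed $A>1$
\begin{equation}\label{large.equation}
\lambda\ge A\bigl(\ls+\sqrt{2\log p/n}\bigr).
\end{equation}
Then $\PP(Z\in K)\to1$.
\end{lemma}

\begin{theorem}\label{unknown.theorem}
Let $(\gs,\ls)$ be eligible, with $\ls={\cal O}(\sqrt{\log p/n})$ and $\sqrt{\log p/n}\,\|\gs\|_1\to0$. Take $\lambda\asymp\sqrt{\log p/n}$ sufficiently large; (\ref{large.equation}) is enough. Let $\hat\beta$ be any estimator for which
$$\sqrt{\log p}\,\|\hat\beta-\beta^0\|_1=o_{\PP}(1)$$
uniformly in $\beta^0\in{\cal B}$, and let $\hat b_1$ be the estimator (\ref{debiased.equation}) with direction $\hat\Theta_1$. Then, uniformly in $\beta^0\in{\cal B}$,
\begin{align}
\hat b_1-\beta_1^0&=\hat\Theta_1^TX^T\epsilon/n+o_{\PP}(1/\sqrt n)\label{first.equation}\\
&=\Theta_1^{\sharp T}X^T\epsilon/n+o_{\PP}(1/\sqrt n).\label{second.equation}
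\end{align}
Furthermore
\begin{equation}\label{variance.equation}
\hat\Theta_1^T\hat\Sigma\hat\Theta_1=\Vs+o_{\PP}(1),
\end{equation}
and for all $t\in\R$
$$\sup_{\beta^0\in{\cal B}}\biggl|\PP_{\beta^0}\biggl(\frac{\sqrt n(\hat b_1-\beta_1^0)}{(\hat\Theta_1^T\hat\Sigma\hat\Theta_1)^{1/2}}\le t\biggr)-\Phi(t)\biggr|\to0 .$$
\end{theorem}

\begin{remark}
The lower bound on $\lambda$ is used only through $\PP(Z\in K)\to1$. In [vdG] the tuning parameter is at least twice a level at which this holds, so every choice allowed there is covered.
\end{remark}

\begin{remark}
The expansion (\ref{second.equation}) goes beyond Theorem 4.1 of [vdG]. Remark 4.4 there derives it from the further hypothesis $\sqrt{\log p}\,\|\hat\gamma-\gs\|_1=o_{\PP}(1)$, which is verified for instance when $\gs$ has $o(\sqrt n/\log p)$ non-zero entries. Here $o(n/\log p)$ non-zero entries are allowed, because $\|\gs\|_2\le\tau/\Lambda_{\min}={\cal O}(1)$. By (\ref{second.equation}), Corollary \ref{efficient.corollary} also holds for $\hat b_1$ under the conditions of Theorem \ref{unknown.theorem}.
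\end{remark}

\section{Conclusion}\label{conclusion.section}

Eligibility makes the residual $Z$ nearly orthogonal to $X_2,\ldots,X_p$. When $\Sigma$ is known one debiases with $Z$ directly. When it is unknown, the same near orthogonality lets the node-wise Lasso recover $Z$ in empirical norm. No rate for this recovery is required, since the noise is independent of the design. In both cases the estimation error is $\ip Z\epsilon/d$ to first order, which explains the common variance $\Vs=1/d$.

\section{Proofs}\label{proofs.section}

A convergence is uniform in $\beta^0\in{\cal B}$ if it holds along every sequence $\beta^0\in{\cal B}$. We fix such a sequence and write $\PP$ for $\PP_{\beta^0}$. We twice use that, for any $\sigma$-fields ${\cal F}$,
\begin{equation}\label{markov.equation}
\EE(U^2\mid{\cal F})=o_{\PP}(1)\quad\Longrightarrow\quad U=o_{\PP}(1).
\end{equation}
Indeed, $\PP(|U|>\eta)\le\EE\min\{1,\EE(U^2\mid{\cal F})/\eta^2\}$ by Markov's inequality.

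\subsection{Proof for Section \ref{intro.section}}

{\bf Proof of Proposition \ref{lower.proposition}.}
Since $\Lambda_{\min}^2h_1^2\le h^T\Sigma h={\cal O}(1)$, every subsequence has a further one on which $V\to v$, $|h_1|\to a>0$ and $h^T\Sigma h\to\sigma^2>0$. It suffices to show that $a/v\le\sigma$, where $a/0:=\infty$.

Let $E$ be the event that $T$ is closer to $\beta_1^0$ than to $\beta_1^0+h_1/\sqrt n$. By assumption,
$$\PP_{\beta^0}(E)-\PP_{\beta^0+h/\sqrt n}(E)\to2\Phi\bigl(a/(2v)\bigr)-1 .$$
The design has the same law under both parameters. Given $X$, the two laws of $Y$ are normal with identity covariance, and their means are at Euclidean distance $\|Xh\|_n$. The difference between the probabilities they give to a set is largest for the half-space where one density exceeds the other, and there it equals $2\Phi(\|Xh\|_n/2)-1$. Finally, $\|Xh\|_n^2\sim h^T\Sigma h\,\chi_n^2/n$ tends to $\sigma^2$ in probability. Averaging over $X$ gives $\Phi(a/(2v))\le\Phi(\sigma/2)$.\eop

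\subsection{Proofs for Section \ref{known.section}}

{\bf Proof of Lemma \ref{pair.lemma}.}
By (\ref{orthogonal.equation}), $|d-\tau^2|=|\EE\bz\bx_{-1}\gs|\le\ls\|\gs\|_1\to0$. Next,
$$\tau^2\ge\min_c\EE(\bx_1-\bx_{-1}c)^2=1/\Theta_{1,1}\ge\Lambda_{\min}^2 .$$
The Cauchy-Schwarz inequality gives $d\le\tau$, so $\tau=d/\tau+o(1)\le1+o(1)$. As $\|Z\|_n^2\sim\tau^2\chi_n^2/n$, we get $\|Z\|_n^2=d+o_{\PP}(1)$. The variable $G:=Z^T\epsilon/\|Z\|_2$ is standard normal given $Z$, and the left hand side of (\ref{pivot.equation}) equals $G\|Z\|_n/d=G/\sqrt d+o_{\PP}(1)$.\eop

{\bf Proof of Theorem \ref{known.theorem}.}
Let $\delta:=\beta^0-\hat\beta_{II}$. Then
$$\hat b_{I,1}^\sharp-\beta_1^0=\frac2n\sum_{i\in I}\frac{Z_i\epsilon_i}d+\Delta,\qquad\Delta:=\frac2n\sum_{i\in I}\Bigl(\frac{Z_i(X\delta)_i}d-\delta_1\Bigr).$$
Condition on the second half of the sample, which fixes $\delta$. The $n/2$ terms in $\Delta$ are then i.i.d. Their mean is $\sum_{j\ge2}\delta_j\EE\bz\bx_j/d$, at most $\ls\|\delta\|_1/d$ in absolute value. Their variance is at most $3\tau^2\delta^T\Sigma\delta/d^2$, by Cauchy-Schwarz and the fourth moment of a normal variable. So
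$$\EE(n\Delta^2\mid X_{II},Y_{II})\le\frac{n(\ls\|\delta\|_1)^2+6\tau^2\delta^T\Sigma\delta}{d^2}=o_{\PP}(1),$$
and $\Delta=o_{\PP}(1/\sqrt n)$ by (\ref{markov.equation}). Exchanging the halves and averaging gives (\ref{linear.equation}). The limit law follows from (\ref{pivot.equation}).\eop

\subsection{Proofs for Section \ref{unknown.section}}

We use throughout that $|\ip v{X_{-1}c}|\le\lambda\|c\|_1$ for $v\in K$ and $c\in\R^{p-1}$.

{\bf Proof of Lemma \ref{residual.lemma}.}
Optimality of $\hat\gamma$ means that $X_{-1}^TR/n$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\gamma$, that is,
$$R\in K,\qquad\ip R{X_{-1}\hat\gamma}=\lambda\|\hat\gamma\|_1 .$$
Hence $\hat d=\ip R{R+X_{-1}\hat\gamma}=\ip R{X_1}$. If $Z\in K$, then, as $R-Z=X_{-1}\gs-X_{-1}\hat\gamma$,
$$\|R-Z\|_n^2=\underbrace{\ip{R-Z}{X_{-1}\gs}}_{\le\,2\lambda\|\gs\|_1}+\underbrace{\ip Z{X_{-1}\hat\gamma}-\lambda\|\hat\gamma\|_1}_{\le\,0}.$$
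\eop

{\bf Proof of Lemma \ref{polytope.lemma}.}
Let $j\ge2$. Given $\bz$, the variable $\bx_j$ is normal with mean $\bz\,\EE(\bz\bx_j)/\tau^2$ and variance at most $1$. So given $Z$, the variable $\ip Z{X_j}$ is normal with mean $\|Z\|_n^2\,\EE(\bz\bx_j)/\tau^2$ and variance at most $\|Z\|_n^2/n$. By (\ref{orthogonal.equation}) and a union bound,
$$\max_{j\ge2}|\ip Z{X_j}|\le\frac{\|Z\|_n^2}{\tau^2}\,\ls+\|Z\|_n\sqrt{2\log p/n}$$
except with probability at most $2p\,\Phi(-\sqrt{2\log p})\le1/\sqrt{\pi\log p}\to0$. By Lemma \ref{pair.lemma}, both $\|Z\|_n^2/\tau^2$ and $\|Z\|_n$ are below $A$ with probability tending to one.\eop

{\bf Proof of Theorem \ref{unknown.theorem}.}
Since $\lambda\|\gs\|_1\to0$, Lemmas \ref{residual.lemma} and \ref{polytope.lemma} give $\|R-Z\|_n=o_{\PP}(1)$. Using $R\in K$ and Lemma \ref{pair.lemma}, we deduce that
$$\hat d=\ip RZ+\ip R{X_{-1}\gs}=\|Z\|_n^2+o_{\PP}(1)=d+o_{\PP}(1).$$
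As $d$ is bounded away from zero and infinity, it follows that
\begin{equation}\label{key.equation}
\|X\hat\Theta_1-X\Ts\|_n=\|R/\hat d-Z/d\|_n=o_{\PP}(1).
\end{equation}
This proves (\ref{variance.equation}), because $\hat\Theta_1^T\hat\Sigma\hat\Theta_1=\|X\hat\Theta_1\|_n^2$ and $\|Z/d\|_n^2=1/d+o_{\PP}(1)$.

Now let $\delta:=\beta^0-\hat\beta$. As $\ip R{X_1}=\hat d$, the terms in $\delta_1$ cancel and
$$\hat b_1-\beta_1^0=\ip{X\hat\Theta_1}\epsilon+\ip R{X_{-1}\delta_{-1}}/\hat d .$$
The last term is at most $\lambda\|\delta\|_1/\hat d=o_{\PP}(1/\sqrt n)$ in absolute value, which is (\ref{first.equation}). Given $X$, the variable $\sqrt n\ip{X\hat\Theta_1-X\Ts}\epsilon$ has second moment $\|X\hat\Theta_1-X\Ts\|_n^2$. So (\ref{key.equation}) and (\ref{markov.equation}) yield (\ref{second.equation}). Finally, by (\ref{pivot.equation}), (\ref{second.equation}) and (\ref{variance.equation}), the studentized error equals $G+o_{\PP}(1)$.\eop

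\end{document}
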